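# NONPARAMETRIC EULER EQUATION ESTIMATION WITH A FIXED NUMBER OF MATCHES

Claude

*Autonomous unpublished manuscript*

The discount factor in a consumption Euler equation can be estimated by the reciprocal of the Perron root of a smoothed sample matrix. Existing theory smooths enough to estimate the underlying operator consistently. We show that this is unnecessary. We consider independent households with a continuous positive transition density on a compact convex state space, and returns with bounded conditional moments. Each household's next state is matched to the $k$ nearest current states, with $k$ fixed. The estimator is consistent if and only if $k$ is at least the largest geometric mean of discounted returns attainable along a closed path of states. Strictly above this threshold it is root-$n$ asymptotically normal with an explicit variance, although the estimated marginal utility is inconsistent. The normal limit holds up to a smoothing bias, which is negligible under Lipschitz conditions in state dimension $\ell\le3$. Between this threshold and a lower one we derive a nondegenerate limit law. In the same model, we weaken the lower bandwidth condition for the kernel estimator from $nh^{2\ell}\to\infty$ to $nh^\ell/\log n\to\infty$.

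## 1. INTRODUCTION

An Euler equation ties a household's marginal utility today to its expected marginal utility tomorrow. Let $X\in\mathbb R^\ell$ collect current consumption and any other variables that enter utility. Let $X'$ be its value next period and $R$ the gross return. The equation is

$$bE[Rg(X')\mid X]=g(X), \tag{1}$$

with discount factor $b$ and marginal utility $g$. Escanciano, Hoderlein, Lewbel, Linton, and Srisuma (2021), hereafter EHLLS, identify $(1/b,g)$ as the positive eigenpair of the operator $A\phi=E[R\phi(X')\mid X=\cdot\,]$. They estimate it from the Perron eigenpair of the $n\times n$ matrix

$$\hat A_{ij}=R_i\,w_j(X_i'), \tag{2}$$

where $w_j$ is the smoothing weight of household $j$.

This matrix can also be read as a matching scheme. It matches the future of household $i$ to the present of similar households. Its Perron root is the long-run growth rate of wealth that earns one household's return, is divided among that household's matches, earns their returns, and so on. A fixed number of matches suffices to estimate an average treatment effect. We ask whether it suffices to estimate this growth rate, and how many matches are needed.

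There are two reasons for doubt. With $k$ fixed matches the estimate of $A$ does not converge, so perturbation arguments do not apply. Also, a Perron root is not an average. A single household matched to itself forces the root above $R_i/k$, whatever the sample size.

Under the assumptions of Section 3, short cycles of matches turn out to be the only obstacle. Let $k_{\rm cyc}$ be the largest geometric mean of $bR$ attainable along a closed path of states. The estimator of $b$ is consistent exactly when $k\ge k_{\rm cyc}$. One match is never enough. Two are enough if the return times the stochastic discount factor never exceeds two.

For $k>k_{\rm cyc}$ the estimator is root-$n$ asymptotically normal up to a smoothing bias. Chains of matches of every length contribute to its variance. The estimate of $g$ remains noisy in the limit, and only its averages converge. For $k$ between a lower threshold $k_{\rm var}$ and $k_{\rm cyc}$, we compute the limiting probability of failure. In that range, if returns are continuously distributed, the matrix still has an asymptotically normal eigenvalue near $1/b$, but it need not be the largest.

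The argument also covers nonnegative, compactly supported kernels. The primitive conditions of EHLLS require $nh^{2\ell}\to\infty$. Together with their bias condition, this forces a higher-order kernel when $\ell\ge2$, and the matrix then need not be nonnegative. In our model $nh^\ell/\log n\to\infty$ is enough, so under Lipschitz conditions nonnegative kernels give root-$n$ inference for $\ell\le3$.

Section 2 reviews earlier work. Sections 3 and 4 define the model and the estimators, Section 5 states the results, and Section 6 gives examples. Section 7 concludes. All proofs are in the Appendix.

## 2. LITERATURE REVIEW

The closest work is EHLLS, whose normality theorem assumes that the operator is estimated at rate $o_p(n^{-1/4})$. Christensen (2017) develops sieve estimators of the positive eigenpair of a pricing operator, also by perturbation from a consistent estimate. The $n^{-1/4}$ requirement persists in recent work, such as Theorem B.1 of *Mobility indices* (2026). These papers allow dependent data, which we do not. None covers an inconsistent estimate of the operator.

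Asymptotics with a fixed number of matches are due to Abadie and Imbens (2006), who also observed that the first-order matching bias cancels on average. Chen and Han (2024) obtain the limiting variance in every dimension, and our constant $\alpha$ is a normalization of theirs. Lin, Ding, and Han (2023) let the number of matches grow. These papers use a single round of matching. Lall and Sharma (1996) and Giegrich, Oomen, and Reisinger (2023) chain matched transitions into artificial histories, for simulation and policy evaluation.

Our methods come from random matrix theory. Chen, Cheng, and Fan (2021) show that independent asymmetric noise moves a leading eigenvalue very little. Bordenave, Coste, and Nadakuditi (2023) prove consistency of outlying eigenvalues when entries are sampled independently, boundedly many per row on average. Their detection threshold combines a variance term and a largest-entry term, which are counterparts of our two thresholds. Hazra and Passuello (2026) prove Gaussian fluctuations of outliers for directed graphs whose degrees grow faster than a power of $\log n$, and they leave bounded degrees open.

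Locating eigenvalues through tightness of the reversed characteristic polynomial is the method of Bordenave, Chafaï, and García-Zelada (2022). Coste (2023) extended it to sparse matrices, where Poisson cycle counts appear, and Hachem and Louvaris (2025) to variance profiles. These papers assume independent entries. The entries in a row of (2) are strongly dependent, and Lemma B1 supplies the inequality that replaces independence. We then carry the method to the $n^{-1/2}$ scale.

## 3. THE MODEL AND TWO THRESHOLDS

**Assumption D.**

1. The triples $(X_i,X_i',R_i)$, $i\le n$, are independent copies of $(X,X',R)$. The states lie in a compact convex set $S\subset\mathbb R^\ell$, scaled to have volume one.
2. The density $f$ of $X$ and the conditional density $p(x,y)$ of $X'$ given $X=x$ are continuous and strictly positive on $S$ and $S^2$.
3. The law $Q_{xy}$ of $R>0$ given $(X,X')=(x,y)$ is weakly continuous on $S^2$, and each of its moments is bounded on $S^2$.
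4. Equation (1) holds with $g$ continuous and positive, and $\sigma^2(x)=\operatorname{var}(Rg(X')\mid X=x)$ is not identically zero.

Part 2 excludes components shared by $X$ and $X'$, such as lagged consumption. Those also violate compactness of $A$ on $L^2$.

Let $A_q$ be the integral operator with kernel

$$a_q(x,y)=p(x,y)\,E[R^q\mid X=x,X'=y].$$

Thus $A=A_1$, and we write $a=a_1$. These kernels are continuous and strictly positive. By Kreĭn and Rutman (1950), such an operator and its transpose have strictly positive continuous eigenfunctions for the spectral radius $\rho(A_q)$. Hence $\lambda:=1/b=\rho(A)$.

Let $\pi$ be the positive eigenfunction of the transpose of $A$, normalize $\int g=\int\pi g=1$, and put $s=\pi/f$. Let $\bar R(x,y)\in(0,\infty]$ be the upper endpoint of the support of $Q_{xy}$.

**Definition 1.** *With $x_{d+1}=x_1$, set*

$$k_{\rm var}=b^2\rho(A_2),\qquad k_{\rm cyc}=\sup_{d\ge1}\ \sup_{x_1,\dots,x_d\in S}\Big(\prod_{l=1}^d b\bar R(x_l,x_{l+1})\Big)^{1/d}.$$

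**PROPOSITION 1.** *Under Assumption D, $1<k_{\rm var}<k_{\rm cyc}\le\infty$. For every continuous $\phi>0$,*

$$k_{\rm cyc}\le\operatorname{ess\,sup}\ bR\,\phi(X')/\phi(X).$$

The choice $\phi=g$ bounds $k_{\rm cyc}$ by the largest value of the return times the stochastic discount factor.

## 4. ESTIMATION FROM INDIVIDUAL-LEVEL DATA

**Assumption W.** One of the following holds, with $k=O(n^{1-\epsilon})$ for some $\epsilon>0$.

- **(F)** The integer $k$ is fixed. We set $w_j(y)=1/k$ if $X_j$ is among the $k$ points of $X_1,\dots,X_n$ nearest to $y$, and $w_j(y)=0$ otherwise. Distance is Euclidean, and ties are broken by index.
- **(G)** The weights are as in (F), but $k\to\infty$.
- **(K)** $w_j(y)=K((y-X_j)/h)/\sum_iK((y-X_i)/h)$, where $K\ge0$ is continuous, even and compactly supported, with $K(0)>0$ and $\int K=1$. The bandwidth is nonrandom, and $k:=nh^\ell$ satisfies $k/\log n\to\infty$. If the denominator vanishes, $w_j(y)=1/n$.

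With $\hat A$ as in (2), the estimators are

$$\hat b=1/\rho(\hat A),\qquad \hat g=\sum_j\hat\beta_jw_j,$$

where $\hat\beta\ge0$ is an eigenvector for $\rho(\hat A)$, scaled so that $\int\hat g=1$. Case (K) is the estimator of EHLLS. In case (F) the matrix has only $kn$ nonzero entries. The implied estimate $\sum_jw_j(x)R_jg(X_j')$ of $Ag(x)$ then has limiting variance $\sigma^2(x)/k$, so it is inconsistent.

## 5. ASYMPTOTIC THEORY

### 5.1. Consistency

For fixed $k$ and $r>0$, define $\Lambda(r)=\sum_{d\ge1}\Lambda_d(r)$ by

$$\Lambda_d(r)=\frac{k^d}{d}\int_{S^d}P_x\{R_1\cdots R_d\ge(k/r)^d\}\prod_{l=1}^dp(x_l,x_{l+1})\,dx.$$

Here $x_{d+1}=x_1$, and under $P_x$ the $R_l$ are independent with laws $Q_{x_lx_{l+1}}$. The term $\Lambda_d(r)$ is the limiting mean number of cycles of $d$ matches that alone force $\hat b\le r$.

**THEOREM 1.** *Let Assumptions D and W(F) hold.*

*(i) $\hat b\to_pb$ if and only if $k\ge k_{\rm cyc}$. If $k<k_{\rm cyc}$, then $\liminf P(\hat b\le r)>0$ for some $r<b$.*

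*(ii) If $k>k_{\rm var}$, then $\Lambda$ is finite on $(0,b]$, and*

$$P(\hat b>r)\to e^{-\Lambda(r)}$$

*at each continuity point $r<b$ of $\Lambda$. Moreover, $P(\hat b>r)\to0$ for $r>b$.*

### 5.2. Asymptotic Normality

Add the origin to a Poisson process of rate $k$ on $\mathbb R^\ell$. Let $\omega$ be the volume of the set of points having the origin among their $k$ nearest neighbors, and put $\alpha=E\omega^2$. When $\ell=1$, $\omega$ is half the sum of $2k$ consecutive spacings, so $\alpha=1+1/(2k)$. For $k>k_{\rm var}$ define

$$\sigma_k^2=\Big(I-\frac{b^2}{k}A_2\Big)^{-1}\sigma^2,\qquad V_k=\alpha\,b^4E[s^2(X)\sigma_k^2(X)].$$

Let $V_\infty=b^4E[s^2(X)\sigma^2(X)]$, which is the EHLLS variance for independent data. Finally, put

$$\bar A=E[\hat A\mid X_1,\dots,X_n],\qquad b_n=1/\rho(\bar A).$$

The next assumption is used only to bound the smoothing bias $b_n-b$.

**Assumption L.** The functions $f$ and $a$ are Lipschitz, and $g$ has a Lipschitz gradient.

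**THEOREM 2.** *Let Assumptions D and W hold, with $k>k_{\rm cyc}$ in case (F). Then $b_n\to_pb$ and*

$$\sqrt n(\hat b-b_n)\xrightarrow{d}N(0,V),$$

*where $V=V_k$ in case (F) and $V=V_\infty$ in cases (G) and (K). If also Assumption L holds, $\ell\le3$ and $k=o(n^{1-\ell/4})$, then $b_n$ may be replaced by $b$.*

The factor $\alpha$ reflects the unequal use of households as matches. The resolvent in $\sigma_k^2$ arises because every order of the perturbation series for the eigenvalue has size $n^{-1/2}$. Both effects vanish if $k\to\infty$, however slowly. For kernels, the conditions for centering at $b$ read $nh^\ell/\log n\to\infty$ and $nh^4\to0$.

When the bias is negligible, inference needs no estimate of $V$. Split the sample into a fixed number of equal groups and compute $\hat b$ in each. By Theorem 2, the $t$-statistic of the group estimates has a Student limit, as in Ibragimov and Müller (2010).

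### 5.3. Below the Threshold

For $k_{\rm var}<k<k_{\rm cyc}$, the failure in Theorem 1 comes from selecting the largest eigenvalue.

**THEOREM 3.** *Let Assumptions D and W(F) hold with $k>k_{\rm var}$, and let every $Q_{xy}$ be atomless. Among the reciprocals of the nonzero eigenvalues of $\hat A$, let $\tilde b$ be one closest to a given consistent estimator of $b$. Then $\tilde b$ is real with probability tending to one, and*

$$\sqrt n(\tilde b-b_n)\xrightarrow{d}N(0,V_k).$$

*Under Assumption L with $\ell\le3$, $b_n$ may be replaced by $b$.*

### 5.4. Marginal Utility

**THEOREM 4.** *Let Assumptions D and W hold, with $k>k_{\rm cyc}$ in case (F). Then $\int\chi\hat g\to_p\int\chi g$ for every bounded measurable $\chi$. In case (F),*

$$\int(\hat g-g)^2\to_p\frac{b^2}{k}\int\sigma_k^2>0.$$

*In cases (G) and (K), $\int(\hat g-g)^2\to_p0$.*

## 6. TWO EXAMPLES

Let the states satisfy Assumption D, and let $R=b^{-1}(1+e)g(X)/g(X')$. Here $e$ is independent of the states, with mean zero and variance $\varsigma^2$. The ratios of $g$ cancel around a closed path, so $k_{\rm cyc}=\operatorname{ess\,sup}(1+e)$. Also $b^2A_2g^2=(1+\varsigma^2)g^2$, and $\sigma^2$ is proportional to $g^2$. Hence $k_{\rm var}=1+\varsigma^2$ and, for $\ell=1$,

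$$\frac{V_k}{V_\infty}=\frac{k+1/2}{k-1-\varsigma^2}.$$

First let $e$ be uniform on $[-1/2,1/2]$, as in the Monte Carlo experiment of EHLLS (whose states are unbounded). Then $k_{\rm cyc}=3/2$, so Theorem 2 applies to every $k\ge2$. The variance ratio is $2.73$, $1.40$ and $1.18$ for $k=2$, $5$ and $10$.

Next let $\log(1+e)$ be $N(-\nu^2/2,\nu^2)$, and let $X'$ be independent of $X$. Now $k_{\rm cyc}=\infty$, so no fixed $k$ is consistent. For $k>\exp(\nu^2)$, the limit law of $\hat b$ puts mass $1-\exp(-\Lambda(b))$ below $b$, where

$$\Lambda(b)=\sum_{d\ge1}\frac{k^d}{d}\,\Phi\Big(-\sqrt d\ \frac{\log k+\nu^2/2}{\nu}\Big)$$

and $\Phi$ is the standard normal distribution function. For $\nu=0.3$ this mass is about $1.4\%$ at $k=2$ and $0.02\%$ at $k=3$.

## 7. CONCLUSIONS

Estimating the discount factor does not require a consistent estimate of the Euler operator or of marginal utility. In our model it requires enough matches that no closed chain of households can compound wealth faster than $1/b$ per period.

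Several cases remain open. For $k\le k_{\rm var}$ we prove inconsistency but give no limit law. For $\ell\ge4$ our normal limit is centered at $b_n$. Lagged consumption, unbounded states, common returns and time series data fall outside Assumption D.

# APPENDIX

Assumptions D and W hold throughout, and $n$ is large. Constants $C$ do not depend on $n$, and $\tilde O$ ignores powers of $\log n$. We call $X_1,\dots,X_n$ the design. For a large constant $C_0$, put

$$\delta=C_0\Big(\frac{k+\log n}{n}\Big)^{1/\ell},\qquad\mu=\frac{\log n}{n},\qquad m_j=\int_Sw_j,\qquad\Psi\mathbf x=\sum_jx_jw_j.$$

Almost surely $m_j>0$, and $\sum_jm_j=1$.

In case (F), let $\theta=(\rho(A_2)/k)^{1/2}$, so that $b<1/\theta$ exactly when $k>k_{\rm var}$. In cases (G) and (K), let $\theta=0$ and $\alpha=1$, and read $1/k$ as zero in limits.

## A. RESULTS ON THE WEIGHTS

**LEMMA A1.** *(a) With probability $1-O(n^{-3})$, the following hold for all $y\in S$ and all $j$. First, $w_j(y)\le Ck^{-1}1\{|y-X_j|\le\delta\}$. Second, at most $C(k+\log n)$ design points lie within $2\delta$ of $y$.*

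*(b) For continuous $\phi$, $n\sum_jm_j^2\phi(X_j)\to_p\alpha\int\phi/f$.*

**Proof.** (a) By convexity, a ball of radius $r\le\operatorname{diam}S$ centered in $S$ has probability between $r^\ell/C$ and $Cr^\ell$. Apply Chernoff's bound and a union bound over a grid of polynomial size. With the stated probability, every ball of radius $\delta$ centered in $S$ contains at least $k$ points, and every one of radius $2\delta$ contains at most $C(k+\log n)$. In case (K), the same argument bounds all denominators below by $k/C$.

(b) Put $\omega_j=nm_jf(X_j)$, so the sum equals $n^{-1}\sum_j\omega_j^2(\phi/f^2)(X_j)$.

For matching weights, condition on $X_1=x$ and substitute $y=x+(k/(nf(x)))^{1/\ell}\zeta$. Then $\omega_1=\int\iota(\zeta)d\zeta$, where $\iota$ indicates that $y\in S$ and that fewer than $k$ other design points are closer to $y$ than $x$ is. This count is binomial with mean at least $k|\zeta|^\ell/C$, so $E\iota(\zeta)\le C\exp(-|\zeta|^\ell/C)$. By Minkowski's inequality, $\omega_1$ has bounded moments of every order, and large $|\zeta|$ contribute uniformly little.

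Now condition on distinct interior values of $X_1$ and $X_2$. In case (F), the rescaled designs around these points converge in total variation, on bounded windows, to independent Poisson processes of rate $k$. Hence $(\omega_1,\omega_2)$ converges in law to two independent copies of $\omega$. In case (G), for almost every $\zeta$, $\iota(\zeta)$ converges in probability to the indicator of the centered ball of volume one. Hence $\omega_1\to_p1$.

In case (K), the $\omega_j$ are bounded on the event in (a). For interior $x$ we have there $\omega_1=\int K(\zeta)f(x)/\hat f(x+h\zeta)\,d\zeta$, where $\hat f$ is the kernel density estimate. So again $\omega_1\to_p1$.

In each case the sum, restricted to the event in (a), has mean tending to the stated limit and variance tending to zero. □

On the event in (a), $m_j\le C\mu$. Also $\sum_jm_j\phi(X_j)$ differs from $\int\phi$ by at most the modulus of continuity of $\phi$ at $\delta$. We call such sums Riemann sums.

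Let $\bar\lambda=1/b_n$. Let $v$ and $u$ be the right and left Perron vectors of $\bar A$, with $m^\top v=u^\top v=1$. Put $N=\bar A-\bar\lambda vu^\top$, so that $Nv=0$ and $u^\top N=0$.

**LEMMA A2.** *There is $\gamma<1$ such that, on the event in Lemma A1(a), $|(N^t)_{ij}|\le C(\gamma\bar\lambda)^tm_j$ for all $t\ge1$, and*

$$|\bar\lambda-\lambda|+\max_j|v_j-g(X_j)|+\max_j|u_j/m_j-\pi(X_j)|=o(1).$$

*Under Assumption L the last bound is $O(\delta)$.*

**Proof.** We have $\bar A_{ij}=\int a(X_i,y)w_j(y)dy\asymp m_j$. The eigenvector equations give $\bar\lambda\asymp1$, $v_j\asymp1$ and $u_j\asymp m_j$.

The stochastic matrix $P_{ij}=\bar A_{ij}v_j/(\bar\lambda v_i)$ has invariant law $(u_jv_j)$, and $(1-\gamma)m_j\le P_{ij}\le Cm_j$ for some $\gamma\in(0,1)$. Doeblin's bound for $P^{t-1}$, followed by one multiplication by $P$, gives $|(P^t)_{ij}-u_jv_j|\le C\gamma^tm_j$. This is the bound on $N^t$.

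Put $\mathbf g=(g(X_j))_j$ and $\mathbf e=\bar A\mathbf g-\lambda\mathbf g$. Its entries $e_i=\int a(X_i,\cdot)(\Psi\mathbf g-g)$ are uniformly $o(1)$, and

$$(\bar\lambda-\lambda)u^\top\mathbf g=u^\top\mathbf e,\qquad(N-\lambda I)(I-vu^\top)\mathbf g=(I-vu^\top)\mathbf e. \tag{A.1}$$

The first identity gives $\bar\lambda\to\lambda$. The second, with the bound on $N^t$, gives $\mathbf g=(u^\top\mathbf g)v+o(1)$ uniformly. Multiplying by $m^\top$ shows that $u^\top\mathbf g\to1$.

The same argument applies from the left to $(m_j\pi(X_j))_j$, whose residual in coordinate $j$ is $m_j\,o(1)$. Under Assumption L, $a$, $g$ and $\pi$ are Lipschitz, so every error is $O(\delta)$. □

**LEMMA A3.** *Under Assumption L, $b_n-b=O_p(\delta^2)+o_p(n^{-1/2})$.*

**Proof.** Put $B(y)=\sum_jw_j(y)(X_j-y)$ and $\Theta=\int\pi\,\nabla g^\top B$. On the event in Lemma A1(a),

$$B=O(\delta),\qquad\Psi\mathbf g-g=\nabla g^\top B+O(\delta^2),\qquad\sum_iu_ia(X_i,\cdot)=\lambda\pi+O(\delta).$$

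By (A.1), $|\bar\lambda-\lambda|\le C(|\Theta|+\delta^2)$.

Take $y$ farther than $\delta$ from the boundary, and condition on the unordered pairs $\{X_j-y,\,y-X_j\}$. These determine the weights at $y$. Given a pair $\pm\zeta$ with $|\zeta|\le\delta$, the mean of $X_j-y$ is

$$\zeta\,\frac{f(y+\zeta)-f(y-\zeta)}{f(y+\zeta)+f(y-\zeta)}=O(\delta^2).$$

The remaining $y$ have volume $O(\delta)$. Hence $E\Theta=O(\delta^2+n^{-3})$.

Now replace one design point by an independent copy, and suppose both designs satisfy Lemma A1(a). Then $B(y)$ changes by $O(\delta/k)$, and only for $y$ within $\delta$ of the old or the new point. So $\Theta$ changes by $O(\delta\mu)$. The Efron–Stein inequality gives $\operatorname{var}\Theta\le Cn(\delta^2\mu^2+n^{-3})=o(1/n)$. □

## B. RESULTS ON THE NOISE MATRIX

Every subsequence has a further subsequence along which, almost surely, Lemma A1(a) holds eventually and the convergence in (b) holds for all continuous $\phi$. We fix such a sequence of designs and argue conditionally on it. The limits below do not depend on the designs, so they also hold unconditionally. Note that $\sum_jm_j^2\le C/n$.

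The matrix $W=\hat A-\bar A$ now has independent centered rows. Define

$$a^+_{ij}=\max_{y\in S,\,|y-X_j|\le\delta}a_2(X_i,y),\qquad M_{ij}=a^+_{ij}\int w_j^2.$$

Then $EW_{ij}^2\le E\hat A_{ij}^2\le M_{ij}\le Cm_j/k$. For every $\vartheta>\theta$, uniformly in $t\ge1$ and large $n$,

$$(M^t)_{ij}\le C\vartheta^{2t}m_j,\qquad\operatorname{tr}M^t\le C\vartheta^{2t}. \tag{B.1}$$

To see this, evaluate the positive eigenfunction of $A_2$ at the design. By Riemann sums the resulting vector $\mathbf x$ satisfies $M\mathbf x\le\vartheta^2\mathbf x$. This bounds the row sums of $M^{t-1}$, and one more multiplication by $M$ gives (B.1).

A *cycle* $c$ is a cyclically ordered list of $|c|\ge1$ distinct indices. For a matrix $L$, let $L(c)$ be the product of its entries around $c$. Put

$$\tau(c)=\hat A(c)^{-1/|c|}\in(0,\infty],\qquad\tau=\min_c\tau(c).$$

Since $\hat A$ is nonnegative, $\hat b\le\tau$. Finally, let

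$$F(z)=\det(I-zW),\qquad T(z)=(I-zW)^{-1}-I.$$

### B.1. Determinant Bounds

**LEMMA B1.** *For index sets $J,J'$ of equal size, $E(\det W_{JJ'})^2\le\operatorname{per}M_{JJ'}$, where $\operatorname{per}$ denotes the permanent.*

**Proof.** Let $t=|J|$. The determinant is linear in each row, and a variance is at most a second moment. Replacing the independent rows one at a time gives

$$E(\det W_{JJ'})^2\le E(\det\hat A_{JJ'})^2=\int_{S^t}\Delta(y)^2\prod_{i\in J}a_2(X_i,y_i)\,dy,$$

where $\Delta(y)=\det[w_j(y_i)]_{i\in J,j\in J'}$. Since $\Delta^2$ is symmetric in the $y_i$, the product may be replaced by $\operatorname{per}[a_2(X_i,y_l)]_{i,l\in J}/t!$.

If $\Delta(y)\ne0$, some bijection pairs each $y_l$ with a point $X_j$, $j\in J'$, within distance $\delta$. The permanent is then at most $\operatorname{per}a^+_{JJ'}$. Andréief's identity (the integral form of Cauchy–Binet) and Hadamard's inequality for Gram matrices give

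$$\frac1{t!}\int\Delta^2=\det\Big[\int w_jw_{j'}\Big]_{j,j'\in J'}\le\prod_{j\in J'}\int w_j^2.$$

The product of the two bounds is $\operatorname{per}M_{JJ'}$. □

**LEMMA B2.** *For $r<1/\theta$ and nonrandom real vectors $\mathbf x,\mathbf y$, the polynomials $F$ and $F\,\mathbf x^\top T\mathbf y$ satisfy*

$$E\sup_{|z|\le r}|F|^2\le C,\qquad E\sup_{|z|\le r}|F\,\mathbf x^\top T\mathbf y|^2\le C\Big(\sum_jx_j^2\Big)\max_jy_j^2.$$

**Proof.** Choose $r<r_1<r_2<1/\vartheta<1/\theta$. By Cauchy's formula it suffices to bound second moments at points with $|z|=r_1$. Decomposing permutations into cycles and using (B.1),

$$\sum_Jr_2^{2|J|}\operatorname{per}M_{JJ}\le\prod_c\big(1+r_2^{2|c|}M(c)\big)\le\exp\Big(\sum_{t\ge1}\frac{r_2^{2t}\operatorname{tr}M^t}{t}\Big)\le C. \tag{B.2}$$

The terms of $F=\sum_J(-z)^{|J|}\det W_{JJ}$ are orthogonal, because the rows are independent and centered. Lemma B1 and (B.2) give the first bound.

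For the second, expand a bordered determinant multilinearly in its first $n$ rows:

$$F\,\mathbf x^\top T\mathbf y=-z\det\begin{pmatrix}I-zW&W\mathbf y\\ \mathbf x^\top&0\end{pmatrix}=\sum_{J\ne\emptyset}z^{|J|}\Delta_J,$$

where

$$\Delta_J=\sum_{i,j\in J}\pm x_j(W\mathbf y)_i\det W_{J\setminus i,\,J\setminus j}.$$

Each $\Delta_J$ depends only on the rows in $J$ and is linear in each, so these terms are orthogonal too. Row $i$ is independent of the minor it multiplies, and $E(W\mathbf y)_i^2\le C\max_ly_l^2$. Thus

$$E\Delta_J^2\le C|J|^2\max_ly_l^2\sum_{i,j\in J}x_j^2\operatorname{per}M_{J\setminus i,\,J\setminus j}.$$

A bijection from $J\setminus i$ to $J\setminus j$ consists of a path from $j$ to $i$, possibly of length zero, and disjoint cycles. Use $|J|^2r_1^{2|J|}\le Cr_2^{2|J|}$ and sum over $J$. The cycles contribute at most (B.2). The paths from $j$ contribute at most $C\sum_{t\ge0}r_2^{2t}\sum_i(M^t)_{ji}\le C$. □

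### B.2. Counting and the Zeros of $F$

A function of $(X_i',R_i)$ is a *link* from $i$ to $j$ if its absolute value is at most $C(1+R_i)(w_j(X_i')+\mu)$. It is a *stop* at $i$ if its absolute value is at most $C(1+R_i)$. The entries of $\hat A$, $\bar A$ and $W$ are links, as is $1\{\hat A_{ij}>0\}$ in case (F). The variables $\xi_i=(Wv)_i$ are stops.

A *pattern* is a fixed finite list of links and stops on abstract vertices. A *sink* is a vertex from which no link starts. The pattern *branches* if some vertex has links to two distinct vertices. Put

$$\kappa_{jj'}=\mu+k^{-1}1\{|X_j-X_{j'}|\le2\delta\},$$

so that $\sum_{j'}\kappa_{jj'}\le C\log n$.

**LEMMA B3.** *Consider a pattern with $q$ sinks. Sum the expected absolute product of its factors over all labelings of its vertices by distinct indices. The result is $\tilde O(n^q)$. It is $\tilde O(n^{q-1})$ if the pattern branches, or if each summand is multiplied by $\kappa_{jj'}$, where $j,j'$ label two specified distinct vertices.*

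**Proof.** The expectation factors over vertices. A sink contributes at most $C$. A vertex with a link to $j$ contributes at most $C\int(w_j+\mu)\le C\mu$, by Assumption D.3. If it has links to $j\ne j'$, it contributes at most $C\int(w_j+\mu)(w_{j'}+\mu)\le C\mu\kappa_{jj'}$.

Each label takes at most $n$ values. When a factor $\kappa_{jj'}$ is present, summing over $j'$ gives $C\log n$ in place of $n$. □

Let $\mathcal K$ be a closed disc inside $\{|z|<1/\theta\}$, and let $\eta>0$. Write $\Omega=\Omega(\mathcal K,\eta)$ for the event that $\big|\tau(c)-|z|\big|\ge\eta$ for all cycles $c$ and all $z\in\mathcal K$.

**LEMMA B4.** *On $\Omega$, $\sup_{\mathcal K}1/|F|=O_p(1)$.*

**Proof.** Choose $r<1/\vartheta<1/\theta$ with $\mathcal K\subset\{|z|<r\}$. Call $c$ *heavy* if $\tau(c)\le r$, and put

$$H(z)=\prod_{c\text{ heavy}}\big(1-z^{|c|}\hat A(c)\big),\qquad\Xi=\sum_cr^{2|c|}\hat A(c)^2.$$

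By (B.1), $E\Xi\le C$. There are at most $\Xi$ heavy cycles, and $|H|\le e^\Xi$ for $|z|\le r$. On $\Omega$, each factor of $H$ has modulus at least $\eta/r$ on $\mathcal K$. Hence $\sup_{\mathcal K}1/|H|=O_p(1)$ on $\Omega$.

Near zero, $-\log(F/H)=\sum_{t\ge1}\varphi_tz^t/t$, where

$$\varphi_t=\operatorname{tr}W^t-\sum_{d\mid t}d\sum_{|c|=d,\ c\text{ heavy}}\hat A(c)^{t/d}.$$

Fix $t$ and expand the trace over closed walks. These have no sinks, so by Lemma B3 the branching walks contribute $o(1)$ in $L^1$. Every other walk goes $t/d$ times around a cycle of length $d\mid t$.

When $d<t$, we may replace $W(c)^{t/d}$ by $\hat A(c)^{t/d}$ at a total cost of $o(1)$ in $L^1$. Indeed, each term of the difference has a factor $\bar A_{ij}\le C\mu$, and removing that factor still leaves no sink.

Next, $\hat A(c)^{t/d}\le r^{2d-t}\hat A(c)^2$ holds both for nonheavy cycles with $d<t$ and for heavy cycles with $d=t$. Therefore

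$$E|\varphi_t|\le t\,E\Big|\sum_{|c|=t}W(c)\Big|+t\,r^{-t}E\Xi+o(1).$$

In the square of the remaining sum, cycles on different vertex sets are orthogonal. Two different cycles on the same set form a branching pattern. The second moment is thus at most $\operatorname{tr}M^t+o(1)$. It follows that

$$\limsup_nE|\varphi_t|\le Ct\,r^{-t},\quad\text{with $C$ independent of $t$.} \tag{B.3}$$

By Lemma B2 and Montel's theorem, $(F,H,1_\Omega)$ is tight for locally uniform convergence on $|z|<r$. Take any subsequential limit in law, with functions $F_\infty$ and $H_\infty$. Each $\varphi_t$ is a fixed polynomial in the Taylor coefficients of $F$ and $H$. By Fatou's lemma the limiting coefficients obey the bound in (B.3), so their series converges on $|z|<r$ almost surely.

By the identity theorem, $F_\infty$ equals $H_\infty$ times a zero-free function on that disc. Where the limiting indicator equals one, $H_\infty$ has no zero in $\mathcal K$, so neither has $F_\infty$. As this holds for every subsequential limit, the claim follows. □

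### B.3. The Eigenvalue Equation

Let $\|\mathbf x\|^2=\sum_jm_j|x_j|^2$, with the corresponding operator norms. Put $Y(z)=\sqrt n\,u^\top T(z)v$.

**LEMMA B5.** *Suppose also that $\mathcal K\subset\{|z|<1/(\gamma\lambda)\}$. The following hold on $\Omega$, outside an event of vanishing probability.*

*(a) The matrix $I-z(N+W)$ is invertible on $\mathcal K$. Uniformly there, $Y$ and $\|Tv\|$ are $O_p(1)$, and $\beta(z)=\{I-z(N+W)\}^{-1}v$ satisfies*

$$\sqrt n(u^\top\beta-1)=Y+o_p(1),\qquad\|\beta-v-Tv\|=o_p(1).$$

*(b) If $b\notin\mathcal K$, then $\det(I-z\hat A)$ has no zero in $\mathcal K$. If $b$ is interior to $\mathcal K$, it has exactly one zero $z_n$ there, counting multiplicity. The corresponding eigenvector is $\beta(z_n)$, and*

$$\sqrt n(z_n-b_n)=-bY(b)+o_p(1).$$

**Proof.** All bounds below are on $\Omega$ and uniform on $\mathcal K$.

(a) For a nonrandom matrix $L$, put $[L]=\max_{i,j}|L_{ij}|/m_j$. Every matrix satisfies the Hilbert–Schmidt bound $\|L\|^2\le\sum_{i,j}m_i|L_{ij}|^2/m_j$. Applying Lemma B2 entry by entry gives

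$$E\sup_{\mathcal K}\|FTL\|^2\le C[L]^2,\qquad E\sup_{\mathcal K}\|FL'TL\|^2\le C[L']^2[L]^2/n. \tag{B.4}$$

Lemma B4 allows us to divide by $F$. Put $\mathcal E=TN$, and take $L,L'$ among $N$, $vm^\top$ and $\mathbf 1u^\top$. We find that $\mathcal E$, $Tv$ and $Y$ are $O_p(1)$, while $N\mathcal E$ and $NTv$ are $o_p(1)$.

Let $D$ be either $T$ or $\sqrt n\,u^\top T$. We claim that, for any random vector or matrix $\mathbf y$,

$$\|\mathbf y\|=O_p(1)\ \text{ and }\ \|N\mathbf y\|=o_p(1)\quad\Longrightarrow\quad\|DN\mathbf y\|=o_p(1). \tag{B.5}$$

Partition $S$ by a fixed finite grid, and let $\Pi$ average coordinates within each cell using the weights $m_j$. The weight of a cell converges to its volume, so $[\Pi]=O(1)$. By Lemma A2,

$$N_{ij}/m_j=a(X_i,X_j)-\lambda g(X_i)\pi(X_j)+o(1).$$

A fine grid therefore makes $\limsup_n[N-\Pi N]$ arbitrarily small. The claim follows from (B.4) and

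$$\|DN\mathbf y\|\le\|D\Pi\|\,\|N\mathbf y\|+\|D(N-\Pi N)\|\,\|\mathbf y\|.$$

Taking $\mathbf y=\mathcal E$ in (B.5) gives $\mathcal E^2=o_p(1)$. By Lemma A2, $G=(I-zN)^{-1}=I+zGN$ is bounded. Hence $G\mathcal E=\mathcal E+o_p(1)$ and $(G\mathcal E)^2=o_p(1)$. So $I-zG\mathcal E$ has an inverse that is $O_p(1)$. Invertibility now follows from

$$I-z(N+W)=(I-zW)(I-zN)(I-zG\mathcal E).$$

Since $Gv=v$ and $\mathcal Ev=0$, the vector $\mathbf y=\beta-v$ equals $(I-zG\mathcal E)^{-1}GTv$. It is $O_p(1)$, and

$$\mathbf y=G(Tv+z\mathcal E\mathbf y),\qquad N\mathbf y=G(NTv+zN\mathcal E\mathbf y)=o_p(1).$$

By (B.5), both $\mathcal E\mathbf y$ and $\sqrt n\,u^\top\mathcal E\mathbf y$ are $o_p(1)$. The two expansions follow, because $u^\top G=u^\top$ and $GTv=Tv+o_p(1)$.

(b) The determinant formula for a rank-one perturbation gives

$$\det(I-z\hat A)=\det\{I-z(N+W)\}\,\{1-z\bar\lambda u^\top\beta(z)\}.$$

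The last factor is $1-z\bar\lambda+O_p(n^{-1/2})$. Rouché's theorem gives the number of zeros, and $z_n\to_pb$.

At the zero, $z_nu^\top\beta(z_n)=b_n$. This implies $z_n\hat A\beta(z_n)=\beta(z_n)$ and $\sqrt n(z_n-b_n)=-z_nY(z_n)+o_p(1)$. Cauchy's estimate for the derivative of $Y$ gives $Y(z_n)=Y(b)+o_p(1)$. □

### B.4. Gaussian and Poisson Limits

**LEMMA B6.** *Put $\phi_1=\sigma^2$ and $\phi_{t+1}=A_2\phi_t/k$.*

*(a) The variables $Y_t=\sqrt n\,u^\top W^tv$, $t\ge1$, converge in finite-dimensional distributions to independent centered normal variables with variances $\nu_t=\alpha\int\pi^2\phi_t/f$.*

*(b) For $t,t'\ge1$, $U_{tt'}:=\int(\Psi W^tv)(\Psi W^{t'}v)\to_p1\{t=t'\}\,k^{-1}\int\phi_t$.*

**Proof.** (a) Write

$$Y_t=\sqrt n\sum_{i_1,\dots,i_t}u_{i_1}W_{i_1i_2}\cdots W_{i_{t-1}i_t}\xi_{i_t}.$$

A mixed moment of order $q$ is a sum over $q$ walks, each ending in a stop, with coefficients $\tilde O(n^{-q/2})$. Its terms vanish unless every vertex carries at least two factors. There are then at most $q/2$ sinks. By Lemma B3, only nonbranching patterns with exactly $q/2$ sinks survive.

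In such a pattern every walk ends at a sink, and each sink ends exactly two walks. Without branching, walks that meet must continue together to the same sink, and no walk can repeat a vertex. The starting vertex of each walk carries a second factor, so it lies on the partner walk. The partners therefore coincide, and different pairs are vertex-disjoint.

Dropping the requirement that labels be distinct changes the sum over these paired paths by $\tilde O(1/n)$. Up to $o(1)$, the moment is thus given by Wick's formula for independent normal variables with variances $n\sum_ju_j^2\phi_{n,t}(j)$, where

$$\phi_{n,t}(i_1)=\sum_{i_2,\dots,i_t}EW_{i_1i_2}^2\cdots EW_{i_{t-1}i_t}^2\,E\xi_{i_t}^2.$$

Since $\Psi v\to g$ uniformly, $E\xi_i^2=\sigma^2(X_i)+o(1)$. In case (F), $EW_{ij}^2=k^{-1}m_j\{a_2(X_i,X_j)+o(1)\}$. In the other cases $EW_{ij}^2=o(m_j)$. Riemann sums give $\phi_{n,t}(j)=\phi_t(X_j)+o(1)$ uniformly. By Lemmas A1(b) and A2 the variances converge to $\nu_t$, and the method of moments applies.

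(b) We have

$$U_{tt'}=\sum_{j,j'}\Big(\int w_jw_{j'}\Big)(W^tv)_j(W^{t'}v)_{j'},\qquad\int w_jw_{j'}\le C\mu\kappa_{jj'}.$$

The first two moments are sums over two and four walks, with coefficients of the same orders as in (a). By the last clause of Lemma B3, terms with $j\ne j'$ are negligible. The classification in (a) then forces the two walks within each copy of $U_{tt'}$ to coincide, and different copies to be disjoint. Hence the variance tends to zero, and

$$EU_{tt'}=1\{t=t'\}\sum_j\phi_{n,t}(j)\int w_j^2+o(1).$$

This has the stated limit, since $\int w_j^2$ equals $m_j/k$ in case (F) and is $o(m_j)$ otherwise. □

**LEMMA B7.** *Let $Z_d(r)$ be the number of cycles of length $d$ with $\tau(c)\le r$.*

*(a) In case (F), $Z_d(r)$ converges in law to a Poisson variable with mean $\Lambda_d(r)$, at continuity points of $\Lambda_d$. The function $\Lambda$ is finite on $(0,1/\theta)$. At its continuity points there,*

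$$E\sum_dZ_d(r)\to\Lambda(r),\qquad P(\tau>r)\to e^{-\Lambda(r)}.$$

*(b) In cases (G) and (K), $\tau\to_p\infty$.*

**Proof.** Markov's inequality gives $EZ_d(r)\le r^{2d}\operatorname{tr}M^d$. This is at most $(Cr^2/k)^d$, which proves (b).

In case (F), with $i_{d+1}=i_1$,

$$EZ_d(r)=\frac{k^d}{d}\sum_{i_1,\dots,i_d\text{ distinct}}\int P\{R_1\cdots R_d\ge(k/r)^d\}\prod_lp(X_{i_l},y_l)\,w_{i_{l+1}}(y_l)\,dy.$$

Inside the integral, the $R_l$ are independent with laws $Q_{X_{i_l}y_l}$. Replace the indicator of the event by a bounded continuous function of $R_1\cdots R_d$. By weak continuity of $Q$, the expression is then a convergent Riemann sum, in which repeated indices would add only $\tilde O(1/n)$. The portmanteau theorem gives $EZ_d(r)\to\Lambda_d(r)$ at continuity points.

Joint factorial moments count tuples of distinct cycles. Two distinct cycles that share a vertex form a branching pattern, so such tuples are negligible by Lemma B3. Disjoint cycles are independent, and removing the disjointness restriction from the product of expectations costs $\tilde O(1/n)$. Thus any finitely many of the $Z_d(r)$ converge to independent Poisson variables.

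For $r<1/\vartheta<1/\theta$, (B.1) gives $EZ_d(r)\le C(r\vartheta)^{2d}$. Long cycles are therefore uniformly negligible, and the remaining claims follow. □

## C. MAIN PROOFS

**Proof of Proposition 1.** Let $\pi_2$ be the positive eigenfunction of the transpose of $A_2$. Integrating $b^2A_2g^2=g^2+b^2\sigma^2$ against $\pi_2$ gives $k_{\rm var}>1$.

Weak continuity of $Q$ makes $\bar R$ lower semicontinuous. An almost sure bound on $bR\phi(X')/\phi(X)$ therefore bounds $b\bar R(x,y)\phi(y)/\phi(x)$ everywhere. Multiplying around a closed path gives the upper bound on $k_{\rm cyc}$.

It remains to show $k_{\rm var}<k_{\rm cyc}$ when $k_{\rm cyc}$ is finite. We use the standard potential from the theory of maximal cycle means. Fix $x^*\in S$. Let $\psi(x)$ be the supremum of $\prod_l\{b\bar R(x_{l-1},x_l)/k_{\rm cyc}\}$ over paths of positive length from $x$ to $x^*$.

This function is positive and lower semicontinuous. It is bounded, because closing the path gives $\psi(x)\,b\bar R(x^*,x)\le k_{\rm cyc}$, and $\bar R\ge a/p$ is bounded away from zero. Prepending a step gives $b\bar R(x,y)\psi(y)\le k_{\rm cyc}\psi(x)$. Hence

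$$b^2A_2(\psi g)(x)=E[\,bR\psi(X')\cdot bRg(X')\mid X=x]\le k_{\rm cyc}\,\psi(x)g(x).$$

Integrating against $\pi_2$ gives $k_{\rm var}\le k_{\rm cyc}$. Equality would force $bR\psi(X')=k_{\rm cyc}\psi(X)$ almost surely, so that $bA\psi=k_{\rm cyc}\psi$ almost everywhere. Integrating against $\pi$ would then give $k_{\rm cyc}=1$, contradicting $k_{\rm var}>1$. □

**Proof of Theorem 1.** We first prove (ii), where $b<1/\theta$. Take $\mathcal K=\{|z|\le r\}$, so that $\Omega\supset\{\tau>r+\eta\}$. For $r<b$, Lemma B5(b) and $\hat b\le\tau$ give

$$P(\tau>r+\eta)-o(1)\le P(\hat b>r)\le P(\tau>r).$$

Apply Lemma B7 and let $\eta\downarrow0$ through continuity points.

For $r$ slightly above $b$, Lemma B5(b) gives $P(\hat b>r,\ \tau>r+\eta)\to0$. Since $\hat b\le\tau$, it follows that $P(\hat b>r+\eta)\to0$. This proves (ii).

For (i), the definition of $k_{\rm cyc}$ gives

$$\Lambda(r)=0\quad\text{for }r<kb/k_{\rm cyc}. \tag{C.1}$$

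If $k\ge k_{\rm cyc}$, then $k>k_{\rm var}$ by Proposition 1, and (ii) with (C.1) gives consistency.

If $k<k_{\rm cyc}$, choose $r\in(kb/k_{\rm cyc},\,b)$ at which every $\Lambda_d$ is continuous. Some closed path $x$ has $P_x\{R_1\cdots R_d>(k/r)^d\}>0$. By weak continuity this holds on a neighborhood of $x$, so $\Lambda_d(r)>0$. Lemma B7 yields

$$\liminf P(\hat b\le r)\ge1-e^{-\Lambda_d(r)}>0.\qquad\square$$

**Proof of Theorem 2.** Choose $r>b$ and $\eta>0$ with $r+\eta$ below both $1/\theta$ and $1/(\gamma\lambda)$. In case (F), take it also below $kb/k_{\rm cyc}$. Let $\mathcal K=\{|z|\le r\}$. By (C.1) and Lemma B7, $P(\Omega)\to1$.

The estimator $\hat b$ is a zero of $\det(I-z\hat A)$ of smallest modulus. With probability tending to one it is therefore the zero $z_n$ of Lemma B5, and

$$\sqrt n(\hat b-b_n)=-bY(b)+o_p(1).$$

We find the limit of $Y(b)$ using only that $b<1/\theta$ and $1/F(b)=O_p(1)$. The latter holds by Lemma B4. By Lemma B2, $(F,FY)$ is tight as a pair of analytic functions on $|z|<1/\theta$. Near zero $Y=\sum_tY_tz^t$, so each $Y_t$ is a fixed polynomial in the Taylor coefficients of this pair.

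By Lemma B6(a), every subsequential limit has the form $(F_\infty,\,F_\infty\sum_tY_t^\infty z^t)$ near zero, with independent $Y_t^\infty\sim N(0,\nu_t)$. For every $\vartheta>\theta$ we have $\nu_t\le C\vartheta^{2t}$. So the series converges on $|z|<1/\theta$, and the identity extends to that disc.

Since $F_\infty(b)\ne0$ almost surely, $bY(b)$ converges in law to a centered normal variable with variance

$$b^2\sum_{t\ge1}b^{2t}\nu_t=\alpha b^4\int\frac{\pi^2}{f}\sum_{t\ge0}\Big(\frac{b^2A_2}{k}\Big)^t\sigma^2=V.$$

Lemma A2 gives $b_n\to_pb$. Under the additional conditions $\sqrt n\,\delta^2\to0$, so Lemma A3 gives $\sqrt n(b_n-b)\to_p0$. □

**Proof of Theorem 3.** Since the $Q_{xy}$ are atomless, every $\Lambda_d$ is continuous. By the geometric bound in the proof of Lemma B7, $\Lambda$ is continuous on $(0,1/\theta)$. Take $\mathcal K=\{|z-b|\le\eta\}$ with $\eta$ small. Lemma B7 gives

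$$\limsup P(\Omega^c)\le\Lambda(b+3\eta)-\Lambda(b-3\eta),$$

which tends to zero with $\eta$.

On $\Omega$, outside an event of vanishing probability, Lemma B5 gives a unique zero $z_n=b+o_p(1)$ in $\mathcal K$. It is real, because nonreal zeros come in conjugate pairs. All other zeros are at distance at least $\eta$ from $b$, so the consistent estimator selects $z_n$.

Letting $\eta\downarrow0$ gives $\sqrt n(\tilde b-b_n)=-bY(b)+o_p(1)$ and, by Lemma B4, $1/F(b)=O_p(1)$. The proof of Theorem 2 now gives the limit law and the statement about the bias. □

**Proof of Theorem 4.** Use the disc of radius $r>b$ from the proof of Theorem 2. With probability tending to one, $F$ has no zero on it, and $T(z)v=\sum_{t\ge1}z^tW^tv$ there. Lemma B5(a) and Cauchy's estimates give $\sup_tr^t\|W^tv\|=O_p(1)$.

By Jensen's inequality, $\int|\Psi\mathbf x|^2\le\|\mathbf x\|^2$. Lemmas A2 and B5 therefore give, in $L^2(S)$,

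$$\Psi\beta(\hat b)=g+\sum_{t\ge1}b^t\,\Psi W^tv+o_p(1),$$

and the tail of the series is uniformly negligible.

For bounded $\chi$, put $x_j=\int\chi w_j=O(m_j)$. Lemmas B2 and B4 give $\int\chi\,\Psi T(b)v=\mathbf x^\top T(b)v=O_p(n^{-1/2})$. Hence $\int\chi\Psi\beta(\hat b)\to_p\int\chi g$. Taking $\chi=1$ shows that $\hat g=\{1+o_p(1)\}\Psi\beta(\hat b)$, which proves the first claim.

Finally, Lemma B6(b) gives

$$\int(\hat g-g)^2=\sum_{t,t'\ge1}b^{t+t'}U_{tt'}+o_p(1)\to_p\frac1k\sum_{t\ge1}b^{2t}\int\phi_t.$$

This equals $(b^2/k)\int\sigma_k^2$ in case (F), and zero in cases (G) and (K). □
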